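# Cycles and Chaos in the EM Algorithm for Nearly Complete Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** An EM sequence converges if the likelihood has compact level sets and isolated stationary points and the M-step has a unique solution (Vaida (2005)). For a multivariate normal sample with missing entries, compactness can fail when few rows are complete. We show that convergence cannot then be restored by excluding a null set of data or of starting values. Given any smooth vector field with a compact trapping region, we construct an open set of data sets, with an arbitrarily small fraction of each row and column missing, on which EM imitates that field. From the usual starting value the iterates are bounded and every M-step is unique, while certain fitted regression coefficients asymptotically follow a small perturbation of an Euler scheme for a translate of the field. In particular, EM can oscillate forever or be chaotic on open sets of data, and on suitable data it approaches a cycle of any sufficiently large length. In these examples the likelihood is unbounded, and the number of variables depends on the field and the accuracy.

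*Key words and phrases:* Chaos, EM algorithm, invariant manifold, missing data.

## 1. Introduction

This paper concerns the oldest standard application of the EM algorithm, the estimation of an unrestricted normal mean and covariance from a data matrix with missing entries (Beale and Little (1975), Dempster, Laird and Rubin (1977)). We ask what a bounded EM sequence can do if it does not converge.

Wu (1983) showed, under regularity conditions, that the limit points of EM are stationary. Vaida (2005) proved that a sequence either converges or approaches a finite cycle, and that cycles are impossible when the M-step is unique. His cyclic example uses incomplete normal data, but needs a nonstandard augmentation with a tie at each M-step. His theorems assume isolated stationary points and compact level sets. For analytic or tame objectives, isolation can be replaced by the Łojasiewicz inequality and suitable descent conditions (Absil, Mahony and Andrews (2005), Bolte and Pauwels (2016)). Less is known at the boundary of the parameter space. Chrétien and Hero (2008) study cluster points there, and Balanov and Bendory (2026) prove convergence of the mixing distribution for population EM in univariate normal mixtures. Known examples of nonconvergence include a generalized EM (Boyles (1983)) and descent methods for specially constructed smooth functions (Bolte and Pauwels (2022)).

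The boundary matters for incomplete normal data. With many variables, even scattered missing entries can leave few complete rows, and EM may then approach singular covariance matrices (Schafer (1997)). One might expect a bounded sequence simply to converge to a singular limit, at least for almost all data and starting values.

Our main result (Theorem 1) shows that this is false. The limiting motion can approximate any prescribed flow with a trapping region. This happens for the unmodified algorithm, from its usual starting value, on an open set of data, and with as small a proportion of missing entries as we please.

The reason is that a variance can collapse geometrically while the corresponding standardized residuals remain of order one. These residuals continue to influence the imputations, and they carry information from one row to another in one direction only. We assemble such one-way connections into a network. Approximating flows by networks is due to Funahashi and Nakamura (1993), among others, and realizing vector fields on invariant manifolds is a known method in dynamics (Poláčik (1995)). What is new here is that such a network occurs inside EM.

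Section 2 fixes notation and Section 3 states the results. Section 4 describes the data, and Section 5 analyzes the iteration. A discussion follows, and the proofs are in the Appendix.

## 2. Preliminaries

The $n$ rows of the data matrix are modelled as independent $N_p(\mu,\Sigma)$ vectors, with $\theta=(\mu,\Sigma)$ unknown and $\Sigma$ positive definite. A *pattern* is the set of missing positions. The data sets with a given pattern form a Euclidean space.

The E-step computes the first two moments of each row, given its observed entries and $\theta^{(t)}$. The M-step takes $\theta^{(t+1)}$ to be the mean and covariance determined by the averages of these moments. If the variables observed in every row have a nonsingular sample covariance, then $\Sigma^{(t+1)}$ is positive definite, and $\theta^{(t+1)}$ is the unique maximizer at the M-step.

The *standard start* consists of the observed mean and variance of each column, with all correlations zero. Both EM and the standard start are equivariant under permuting, rescaling and changing the signs of columns. Hence any such symmetry of the data is shared by all the iterates.

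We use the following form of the theorem on attracting invariant manifolds with asymptotic phase. See Fenichel (1971), Hirsch, Pugh and Shub (1977) and, for maps that need not be invertible, Nipp and Stoffer (2013).

**Lemma 1.** *Let $T_\nu(\chi,y)=(\chi+P(\chi,y,\nu),\,Q(\chi,y,\nu))$ be smooth for $\chi$ near a compact set $\mathcal X$ and $(y,\nu)$ near $0$. Suppose that $P(\chi,0,0)=0$, that $Q(\chi,0,0)=0$, and that $\partial_yQ(\chi,0,0)$ has spectral radius less than one. Then there are a $C^3$ function $Y(\chi,\nu)$ with $Y(\chi,0)=0$, and constants $C$ and $q<1$, such that the following hold for all small $\nu$.*

(i) *$T_\nu$ maps the part of the graph of $Y(\cdot,\nu)$ over $\mathcal X$ into the graph.*

(ii) *Let $\chi\in\mathcal X$, and let $y$ lie in a fixed small neighborhood of $0$. Some orbit on the graph is within $Cq^t|y-Y(\chi,\nu)|$ of $T_\nu^t(\chi,y)$, at $t=0$ and for as long as it stays over $\mathcal X$.*

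*If every $T_\nu$ preserves a linear subspace of the $y$-variables, then $Y$ can be chosen with values in that subspace.*

## 3. The Main Results

Let $K\subset R^d$ be a compact region with smooth boundary. Let $V$ be a smooth vector field, defined near $K$, that points strictly into $K$ along the boundary. After a translation we may assume that $K\subset\{x_1>0\}$.

**Theorem 1.** *For every $\eta>0$ there exist $n$, $p$, a number $\varepsilon\in(0,\eta)$, a pattern in which at most a fraction $\eta$ of each row and each column is missing, and a nonempty open set of data sets with this pattern, with the following properties. For each of these data sets, and each starting value in a neighborhood of the standard start:*

(i) *The EM sequence is bounded and every M-step has a unique solution. The log-likelihood tends to $+\infty$.*

(ii) *There are a fixed variable $u$ and a fixed set of predictors, whose fitted covariance matrix has a nonsingular limit, such that $d$ fixed coefficients $x^{(t)}\in R^d$ of the fitted regression of $u$ on these predictors satisfy*
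$$|x^{(t_0+t)}-F^t(\bar x)|\to0\quad\text{geometrically}.$$
*Here $t_0\geq0$, $\bar x\in K$, and $F:K\to K$ is a $C^1$ map with*
$$\|\varepsilon^{-1}(F-\mathrm{id})-V\|_{C^1(K)}<\eta .$$
*The map $F$, as well as $t_0$ and $\bar x$, may depend on the data and the starting value.*

The tracking in (ii) holds for all time. The approximation is in $C^1$, so robust dynamical features of $V$ pass to $F$.

**Corollary 1.** *Each of the following occurs for bounded EM sequences from the standard start, with unique M-steps and an arbitrarily small fraction of each row and column missing.*

(i) *On an open set of data, $\liminf_t\|\theta^{(t+1)}-\theta^{(t)}\|>0$.*

(ii) *For every sufficiently large $L$, there is a data set on which the subsequences $\theta^{(Lt+i)}$, $i=1,\dots,L$, converge to $L$ distinct points.*

(iii) *On an open set of data, the limiting map $F$ is chaotic, in the sense that it has no fixed point and every one of its orbits has a positive Lyapunov exponent.*

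Suppose that the rows are drawn from a nonsingular normal distribution and that entries are deleted independently, with any probability in $(0,1)$. For the values of $n$ and $p$ above, the events (i) and (iii) then have positive probability. Part (ii) shows that at the boundary, the cycles described by Vaida (2005) occur without ties.

## 4. The Data Sets

The construction depends on integers $k\ge3$, $J$ and $N$, on vectors $x^\circ,\alpha_j,\beta_j\in R^d$ for $1\le j\le J$, and on a small number $\nu>0$.

The variables are two scalars $a$ and $u$, a vector $b\in R^d$, and $J$ *blocks* $z_j=(z_{j1},\dots,z_{jk})$. The variables $a$ and $b$ are always observed. A row has *type* $i$ if exactly the $i$th entry of every block is missing. There are four groups of rows.

1. *Bulk rows.* These $N$ rows contain, equally often, every combination of a type, values $a,u\in\{-1,1\}$, and blocks whose observed entries consist of one $1$, one $-1$ and otherwise zeros. They have $b=\nu ux^\circ/N$.

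2. *Leverage rows.* For each type there are $2d$ rows, in which $b$ runs through the unit coordinate vectors and their negatives. They have $a=0$ and $u$ missing.

3. *Input and output rows.* For each $j$, the input row $(j,1)$ has $a=0$, $b=-\nu\alpha_j$ and $u=0$. The output row $(j,2)$ has $a=\sqrt{3/2}$, $b=\nu\beta_j$ and $u$ missing. In both rows $z_j$ is fully observed, and every other block lacks exactly its last entry.

4. *Balancing rows.* For each type $i<k$ there are $J-1$ rows with $a=0$ and $J-1$ rows with $a=\sqrt{3/2}$. They have $b=0$ and $u$ missing.

In groups 2–4 all observed block entries are zero. Thus the observed entries of a block always sum to zero, and each block is complete in only two rows. Because of the balancing rows, the data on $(a,z_j)$ are invariant under permutations of the entries of $z_j$. For large $N$, at most a fraction $2/k$ of any row or column is missing.

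Outside the leverage rows, write $b=\nu\tilde b$. Let $D$ list all the observed entries, with $\tilde b$ recorded in place of $b$ in those rows, and let $D^*$ be the value just described. For fixed $\nu>0$, $D$ is a linear coordinate system on all data sets with this pattern.

## 5. The Iteration Near the Boundary

Put $v_j=z_{jk}$, let $c$ collect the other block entries, and put $f=(1,a,c)$ and $w=(f,b)$. The law of $(a,b)$ is fitted in one step and does not affect the E-step. Let $\xi$ denote the parameters of the regression of $c$ on $(1,a,b)$, including its residual covariance. Write the rest of the model as
$$u=m\cdot f+x\cdot b/\nu+e,\qquad v_j=B_j\cdot w+\sigma_j(\gamma_je+\delta_j).\tag{1}$$
Here $e\sim N(0,\tau)$ and $\delta\sim N_J(0,\rho)$ are independent of each other and of $w$, and $\rho$ is a correlation matrix.

The vector $w$ is observed in row $(j,i)$, with value $w_{ji}$. Let $s_{ji}$ be the value of $(v_j-B_j\cdot w)/\sigma_j$ in that row. Let $\bar B$ be the part of $B$ that multiplies $(c,b)$. The input and output rows have different values of $a$, so $B$ is a smooth function of $\bar B$, $D$ and the products $\sigma_js_{ji}$. We therefore use the coordinates
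$$(x,\ \bar B,\ \xi,\ m,\ \tau,\ s,\ \gamma,\ \rho,\ \sigma).$$
Let $\bar B^*$ correspond to the relations $v_j=-\sum_{i<k}z_{ji}$.

Below, $E$ is the conditional expectation at the E-step, and sums without indices run over the rows. With $Z=(w,e)$, put
$$W=\sum E\,ww^T,\qquad S=\sum E\,ZZ^T,\qquad R=\sum E\,\delta Z^T,$$
$$\Delta=W^{-1}\sum E(we),\qquad(\Theta,\Theta^e)=RS^{-1},\qquad \Gamma=\frac1n\Big(\sum E\,\delta\delta^T-RS^{-1}R^T\Big),$$
and $\lambda_j=\Gamma_{jj}^{1/2}$. The M-step refits the regressions by least squares. Hence the new value $\xi'$ is a function of $W$, and
$$\begin{aligned}
&m'=m+\Delta_f,\qquad x'=x+\nu\Delta_b,\qquad \tau'=n^{-1}\Big(\sum Ee^2-\Delta^TW\Delta\Big),\\
&\sigma_j'=\lambda_j\sigma_j,\qquad \rho_{jl}'=\Gamma_{jl}/(\lambda_j\lambda_l),\qquad \gamma_j'=(\gamma_j+\Theta_j^e)/\lambda_j,\\
&B_j'=B_j+\sigma_j(\Theta_j+\lambda_j\gamma_j'\Delta),\\
&s_{ji}'=(s_{ji}-\Theta_j\cdot w_{ji})/\lambda_j-\gamma_j'\,\Delta\cdot w_{ji}.
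\end{aligned}\tag{2}$$

**Lemma 2.** *For $(D,\nu)$ near $(D^*,0)$, the map (2) is smooth jointly in the coordinates, $D$ and $\nu$ wherever all $\sigma_j>0$. It extends smoothly to a neighborhood of every point with $\sigma=0$ and $\bar B=\bar B^*$. On $\sigma=0$, the vector $w$ is known in every row and depends only on $(\bar B,D,\nu)$. Moreover, outside group 3, $\delta$ then keeps its unconditional law, and so does $e$ if $u$ is missing.*

The set $\sigma=0$ is invariant, and $\bar B$ is constant on its orbits. For large $N$, each pair $(s_j,\gamma_j)\in R^2\times R$ will approximately obey
$$\dot s=-Gq-\tfrac12\phi s,\qquad \dot\gamma=eq_1+\gamma\big(q_2^2-\kappa^{-1}-\tfrac12\phi\big).\tag{3}$$
Here $e$ is the residual of $u$ in the input row, and
$$G=\begin{pmatrix}1&1\\1&5/2\end{pmatrix},\quad \kappa=1+\gamma^2,\quad q=(s_1-\gamma e,\ s_2/\kappa),\quad \phi=|q|^2-1-\kappa^{-1}.$$
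The imputed residual of $u$ in the output row is $\gamma q_2$.

**Lemma 3.** *For $e$ near $0$, (3) has a linearly stable equilibrium with $\phi<0$. It is analytic in $e$, and equals $s=(2,-1)/\sqrt5$, $\gamma=0$ at $e=0$. Let $h(e)$ be the value of $\gamma q_2$ there. On any ball centered at $0$, every smooth odd vector field can be approximated in $C^1$ by fields*
$$U(x)=\sum_{j=1}^J\{h(\alpha_j\cdot x)\beta_j-(\alpha_j\cdot x)\alpha_j\},\tag{4}$$
*with the $\alpha_j$ arbitrarily small.*

Fix $k$, $x^\circ$, a closed ball $K^+$ centered at $0$, and a field (4) defined near $K^+$. The next lemma shows that the residuals of EM reproduce this field.

**Lemma 4.** *Let $\nu=0$, $D=D^*$, $\sigma=0$ and $\bar B=\bar B^*$, and let $N$ be large. For $x$ near $K^+$, the map (2) of $(\xi,m,\tau,s,\gamma,\rho)$ has a fixed point, smooth in $x$. At this point its Jacobian has spectral radius less than one, and all $\lambda_j<1$.*

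*As $N\to\infty$, the fixed point tends to $m=0$, $\tau=1$, $\rho=I$ and the equilibria of (3) with $e=\alpha_j\cdot x$. It attracts a neighborhood whose size does not depend on $N$. At the fixed point,*
$$\sum E(e)\,\tilde b\to x^\circ+U(x)\quad\text{in }C^1(K^+).\tag{5}$$

Let $\mathcal P$ be this fixed point for $x=0$. The standard start is far from $\mathcal P$, and the last lemma connects the two.

**Lemma 5.** *Let $N$ be large and $\nu=0$. Given neighborhoods of $\mathcal P$ and of $D^*$, there is a $D$ in the latter for which the orbit of the standard start enters the former.*

## 6. Discussion

Monotonicity of the likelihood, uniqueness of the M-step and boundedness of the iterates together place essentially no restriction on the flows that EM can imitate. This is so even for generic data in the normal model. Since EM is an MM algorithm, the same is true of that class.

The result has limits. The likelihood tends to infinity and the covariance matrices approach singularity, so the theorem says nothing about sequences with bounded likelihood. The number of variables may be large, the leverage rows are extreme, and we give no useful lower bound for the probability of the open set. The statements concern exact arithmetic. In floating point, the covariance would typically become numerically singular before much oscillation was seen.

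For practice, compactness is a condition that has to be checked, and a low rate of missingness is no substitute for it. It holds, for example, when there are $p+1$ affinely independent complete rows. The smallest $p$ for which nonconvergence occurs on an open set of data remains to be determined.

## Appendix

**Proof of Lemma 2.** Given $(a,b)$, the vector $(c,e,\delta)$ has a nonsingular normal law that depends only on $(\xi,\tau,\rho)$. Each row imposes affine conditions on this vector. Its conditional moments are smooth in the coefficients of these conditions, provided that the conditions have full rank. Full rank is clear when all $\sigma_j>0$. The quantity $x\cdot b/\nu$ enters only where $u$ is observed, and there it equals $x\cdot\tilde b$. So $\nu=0$ causes no singularity.

Now let $\sigma=0$. In row $(j,i)$, write the condition on $v_j$ as $\gamma_je+\delta_j=s_{ji}$. This retains full rank. In a row of type $k$ there is no condition on $v$. In a row of type $i<k$, the coefficients in $B$ of the $J$ missing entries of $c$ form a matrix near $-I$. Hence the equations $v=Bw$ determine those entries, have full rank, and say nothing about $(e,\delta)$. This proves the assertions about the E-step.

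Finally, the vectors $w$ span, and $(e,\delta)$ is unobserved in the leverage rows of type $k$. So $W$, $S$ and $\Gamma$ are positive definite, and (2) is smooth. ∎

**Proof of Lemma 3.** *The equilibrium.* The matrix $G$ has eigenvalues $1/2$ and $3$, the first with eigenvector $(2,-1)$. So the stated point is an equilibrium for $e=0$, with $\phi=-1$. The Jacobian there is block diagonal. Its $s$-block $-G+I/2-ss^T$ has eigenvalues $-1$ and $-5/2$, and its $\gamma$-entry is $-3/10$.

The implicit function theorem gives an analytic and algebraic family of stable equilibria. The symmetry $(e,\gamma)\mapsto(-e,-\gamma)$ shows that $h$ is odd. Differentiation gives $\gamma'(0)=10s_1/3$ and $h'(0)=10s_1s_2/3=-4/3$.

*The function $h$ is not a polynomial.* Put $\omega=-\phi/2$, $y=q_1/q_2$ and $g=y+5/2$. The equilibrium equations are
$$\omega\gamma e=q_2\{1+y(1-\omega)\},\qquad \omega\kappa=g,\qquad eq_1+\gamma(1-\omega-q_1^2)=0,$$
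together with $(1+y^2)q_2^2=1+\omega/g-2\omega$. Multiply the third equation by $\omega\gamma$ and substitute the others. This gives
$$(g-\omega)(1-\omega)+A(y)(1+\omega/g-2\omega)=0,\qquad A(y)=-\frac{y(y+2)(y-1/2)}{1+y^2}.\tag{6}$$

Let $-2<y<-3/2$, so that $A<0$ and $1/2<g<1$. The left side of (6) is a monic quadratic in $\omega$. At $\omega=0$ it equals $(y^2+2y+5/2)/(1+y^2)>0$, and at $\omega=g$ it equals $2A(1-g)<0$. Its smaller root $\omega(y)$ therefore lies in $(0,g)$ and is analytic on the whole interval. With $q_2^2=(1+\omega/g-2\omega)/(1+y^2)>0$, define the analytic functions
$$H_1(y)=q_2^2\{1+y(1-\omega)\}/\omega,\qquad H_2(y)=(g/\omega-1)q_2^2>0 .$$

For small $e\neq0$, our equilibrium has $\kappa>1$ and $(y,\omega)$ near $(-2,1/2)$. Then (6) forces $A<0$, so $y>-2$ and $\omega=\omega(y)$. Consequently $H_1=eh(e)<0$ and $H_2=h(e)^2$ on an interval to the right of $-2$.

As $y\to-3/2$ we have $A\to-6/13$, $\omega\to7/13$ and $1+y(1-\omega)\to4/13>0$. Hence $H_1$ has a zero in $(-2,-3/2)$. If $h(e)=eP(e^2)$ for a polynomial $P$, then $H_2=H_1P(H_1^2/H_2)$ near $-2$, and by analyticity on the whole interval. At the zero of $H_1$ this contradicts $H_2>0$.

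*Approximation.* Let $\mathcal I=\{i:h^{(i)}(0)\neq0\}$. This is an infinite set of odd integers containing $1$. The Taylor coefficients of an algebraic function satisfy a linear recurrence with polynomial coefficients (Stanley (1980)). A sufficiently long and late run of zero coefficients would force all later ones to vanish. So $\mathcal I$ has bounded gaps, and $\sum_{i\in\mathcal I}1/i=\infty$.

By Müntz's theorem, the powers $e^{i-1}$, $i\in\mathcal I$, span a dense subspace of $C[0,1]$. Integrating and using parity, we see that the powers $e^i$, $i\in\mathcal I$, approximate every odd polynomial in $C^1$ on any compact interval.

Every odd polynomial in $x$ is a combination of odd powers of linear forms. A smooth odd field is therefore a $C^1$ limit of finite sums of terms $(\ell\cdot x)^i\beta$ with $i\in\mathcal I$. As in Leshno, Lin, Pinkus and Schocken (1993), we obtain each power by differencing:
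$$h^{(i)}(0)(\ell\cdot x)^i=\lim_{r\to0}r^{-i}\sum_{l=0}^i(-1)^{i-l}\binom il h(lr\,\ell\cdot x)\quad\text{in }C^1 .$$
In this limit $J$ stays fixed and $\alpha_j=O(r)$, so the terms $(\alpha_j\cdot x)\alpha_j$ in (4) tend to zero. ∎

**Proof of Lemma 4.** Here every missing entry of $c$ is imputed as $0$. Thus $W$ is constant and block diagonal with respect to $(1,a)$, $c$ and $b$. The value $\xi'$ is constant, and $\xi$ affects no other coordinate. The $b$-components of $\Delta$ and $\Theta$ vanish, and only the $2J$ rows of group 3 contribute to $R$.

Replace $s_{ji}$ by $s_{ji}+\gamma_jm\cdot f_{ji}$, which changes nothing when $m=0$, and put $\zeta=(s,\gamma,\rho)$. Since $n-N$ is fixed, (2) takes the form
$$(m',\tau')=(0,1)+O(n^{-1}),\qquad \zeta'=\zeta+n^{-1}X(\zeta,m,\tau,x)+O(n^{-2}),\tag{7}$$
smoothly in all variables and in $1/n$.

We compute $X$ at $(m,\tau)=(0,1)$. In the input row $(j,1)$ we have $e=\alpha_j\cdot x$ and $\delta_j=q_{j1}$. In the output row, conditioning on $\gamma_je+\delta_j=s_{j2}$ gives
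$$E\delta_j=q_{j2},\quad Ee=\gamma_jq_{j2},\quad \mathrm{Var}(\delta_j)=1-\kappa_j^{-1},\quad\mathrm{Cov}(\delta_j,e)=-\gamma_j/\kappa_j .$$
In both rows, $\delta$ is $\rho_{\cdot j}\delta_j$ plus independent noise. Hence
$$\Gamma=\rho+n^{-1}\rho\,\mathrm{diag}(\phi_j)\,\rho+O(n^{-2}).$$
The block of $S/n$ belonging to $(1,a,e)$ tends to $I$, and $G$ is the Gram matrix of the two values of $(1,a)$ in these rows.

It follows that at $\rho=I$ the $(s_j,\gamma_j)$-component of $X$ is (3), and the $\rho$-component is zero. The linearized $\rho$-equations are $\dot\rho_{jl}=\frac12(\phi_j+\phi_l)\rho_{jl}$ for $j\ne l$. So the equilibria of Lemma 3, with $\rho=I$, give a zero of $X$. There $\partial_\zeta X$ is block triangular, with all eigenvalues in the open left half-plane.

Apply the implicit function theorem at $1/n=0$ to the equations $(m',\tau')=(m,\tau)$ and $n(\zeta'-\zeta)=0$. This gives the fixed point and its $C^1$ convergence. Also $\lambda_j=1+\phi_j/(2n)+O(n^{-2})<1$.

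Let $d_1$ and $d_2$ be the distances of $(m,\tau)$ and $\zeta$ from the fixed point, the second in a Euclidean norm adapted to $\partial_\zeta X$. On a neighborhood independent of $n$, (7) gives constants $c_0,C>0$ with
$$d_1'\le C(d_1+d_2)/n,\qquad d_2'\le(1-c_0/n)d_2+Cd_1/n .$$
For large $n$, the norm $d_2+2Cd_1/n$ is therefore contracted. This proves the claims about the spectrum and the attracted neighborhood.

In (5), the bulk rows contribute $x^\circ+O(1/N)$. The input and output rows contribute $-(\alpha_j\cdot x)\alpha_j$ and $h(\alpha_j\cdot x)\beta_j$, up to $O(1/N)$. In all other rows $Ee=0$. ∎

**Proof of Lemma 5.** Let $H$ be the $2\times2$ submatrix, for the rows $(j,1)$ and $(j,2)$, of the hat matrix of the regression on $(1,a)$. It does not depend on $j$, and $H=G/n+O(n^{-2})$. Let $g$ be its smaller eigenvalue, with unit eigenvector $\vartheta$ near $(2,-1)/\sqrt5$. Put
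$$\Lambda=(1-g)(1-2/n)^{-1/2}=1+\frac1{2n}+O(n^{-2})>1 .$$

Define $D_r$ by setting every entry of $z_j$ in row $(j,i)$ equal to $r\vartheta_i/k$, for all $j$ and $i$. Let $T_r$ be the corresponding map, and let $y_t(r)$ be the orbit of the standard start. Along it $x=0$. By the symmetry $u\mapsto-u$, also $m=0$ and $\gamma=0$. We omit these coordinates.

*Step 1: the orbit for $r=0$.* By the symmetries $z_j\mapsto-z_j$, each block has mean zero and is independent of all other variables. It is therefore updated from its own entries alone. By permutation symmetry, its covariance has one eigenvalue $\omega_t$ along $(1,\dots,1)$ and one eigenvalue $\bar\omega_t$ on the orthogonal complement, with $\omega_0=\bar\omega_0$. Put
$$\pi_t=\frac{(k-1)\omega_t}{(k-1)\omega_t+\bar\omega_t}.$$
The observed entries sum to zero, so a missing entry has conditional mean $0$. Its conditional variance is $\sigma_t^2=k\omega_t(1-\pi_t)$. Hence
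$$\omega_{t+1}=(1-2/n)(1-\pi_t)\omega_t,\qquad \bar\omega_{t+1}=\bar\omega_\infty+\omega_{t+1},$$
where the constant $\bar\omega_\infty>0$ comes from the observed entries. Thus $0<\pi_t\le1-1/k$ and $\sigma_t\le C(1-2/n)^{t/2}$. The orbit $y_t(0)$ converges geometrically to a fixed point $\mathcal O$ with $\sigma=0$, $\bar B=\bar B^*$, $s=0$ and $\rho=I$.

By (2), the Jacobian at $\mathcal O$ is block triangular. Its block for each $s_j$ is $(1-2/n)^{-1/2}(I-H)$. Its eigenvalues for $\sigma$, $\rho$, $\bar B$ and $\xi$ are $(1-2/n)^{1/2}$, $(n-4)/(n-2)$, $1$ and $0$. The eigenvalue for $\tau$ is the fraction of rows with $u$ missing. So $\Lambda$ is semisimple and is the only eigenvalue of maximal modulus. Its eigenvectors have $s_j\in R\vartheta$ for every $j$, and all other components zero.

*Step 2: the derivative in $r$.* Changing the signs of all blocks and of $r$ shows that their residual covariance is even in $r$. To first order, therefore, only the regression of the blocks on $(1,a)$ changes. It changes equally for all entries of all blocks.

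Let $r\psi_t\in R^2$ be the first-order fitted values of the sum of $z_j$ in its two complete rows. In a row where $z_j$ is incomplete, the conditional expectation of the sum of its residuals is $-\pi_t$ times the fitted sum. Least squares then gives
$$\psi_{t+1}=\psi_t-\pi_t(I-H)\psi_t+H(\vartheta-\psi_t),$$
so that
$$1-\vartheta\cdot\psi_{t+1}=(1-g)\{1-(1-\pi_t)\,\vartheta\cdot\psi_t\}.$$
At the standard start, $\vartheta\cdot\psi_0$ is $(\vartheta_1+\vartheta_2)^2$ divided by the number of observed entries in a block column. So it lies in $[0,1)$. By induction $\vartheta\cdot\psi_t\in[0,1)$, and $1-\vartheta\cdot\psi_t\ge(1-g)^t(1-\vartheta\cdot\psi_0)$.

At $r=0$ we have $\partial_rs_j=(1-\pi_t)(\vartheta-\psi_t)/\sigma_t$. This is the same for all $j$, and for some $c_0>0$,
$$\vartheta\cdot\partial_rs_j\ge c_0\Lambda^t.\tag{8}$$

*Step 3: passage near $\mathcal O$.* In this step constants may depend on $N$. The Jacobians along $y_t(0)$ converge geometrically to the Jacobian at $\mathcal O$. So a product of $l$ consecutive ones has norm at most $C\Lambda^l$, and $\Lambda^{-t}\partial_ry_t(0)$ converges to a vector $\mathbf v$ in the eigenspace of $\Lambda$. By (8), all the $s_j$-components of $\mathbf v$ equal the same positive multiple of $\vartheta$.

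Taylor's formula and induction on $t$ give
$$y_t(r)=y_t(0)+r\,\partial_ry_t(0)+O(r^2\Lambda^{2t})$$
as long as $|r|\Lambda^t$ is below a small constant. Indeed, the accumulated quadratic errors are bounded by a multiple of $\sum_{i<t}\Lambda^{t-i}r^2\Lambda^{2i}$.

Fix a small $r_0>0$, take $r=r_0\Lambda^{-t}$, and let $y^*$ be a limit point of $y_t(r)$ as $t\to\infty$. Applying the expansion at time $t-l$ shows that, for every $l$,
$$y^*=T_0^l\big(\mathcal O+r_0\Lambda^{-l}\mathbf v+O(r_0^2\Lambda^{-2l})\big).$$
Within distance $O(r_0\Lambda^{-l})$ of $\mathcal O$, the map $T_0^l$ has Lipschitz constant $O(\Lambda^l)$. This is because the distances of the first $l$ iterates from $\mathcal O$ have a bounded sum. Therefore
$$y^*=\lim_{l\to\infty}T_0^l(\mathcal O+r_0\Lambda^{-l}\mathbf v),\qquad y^*=\mathcal O+r_0\mathbf v+O(r_0^2).$$

Let $\mathcal S$ be the set on which $\sigma,\bar B,\xi,\tau$ take their values at $\mathcal O$, all $s_j$ equal $A\vartheta$ for a scalar $A$, and all off-diagonal entries of $\rho$ equal a scalar $\varrho$. By (2), this closed set is invariant under $T_0$. It contains the points $\mathcal O+r_0\Lambda^{-l}\mathbf v$, and hence $y^*$. For small $r_0$, the point $y^*$ has $0<A<1/2$ and $|\varrho|\le1/n$.

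*Step 4: from $y^*$ to $\mathcal P$.* Put $\varrho_+=1+(J-1)\varrho$. On $\mathcal S$, (2) reads
$$A'=\frac{(1-g\varrho_+)A}{\lambda_1},\qquad \Gamma=\rho+\frac{A^2-2}{n}\rho^2-\frac{gA^2\varrho_+^2}{n}\mathbf 1\mathbf 1^T .$$
For $0<A\le1$ it follows, with constants independent of $n$, that
$$\varrho'=\varrho\{1+n^{-1}(A^2-2+O(\varrho))\}+O(n^{-2}).$$
So a bound $|\varrho|\le C/n$ persists, and under this bound
$$A'=A\{1+(1-A^2)/(2n)+O(n^{-2})\}.$$
Thus $A$ increases until $|1-A|=O(1/n)$. For large $N$ the orbit is then in the attracted neighborhood of Lemma 4, so $T_0^l(y^*)\to\mathcal P$.

Choose $l$ with $T_0^l(y^*)$ interior to the given neighborhood of $\mathcal P$. By continuity, $y_{t+l}(r_0\Lambda^{-t})$ lies in that neighborhood for arbitrarily large $t$, and $D_{r_0\Lambda^{-t}}\to D^*$. ∎

**Proof of Theorem 1.** *Choice of the field.* Let $x^\circ$ be a point of $K$ nearest to $0$. Let $\varphi$ be a smooth function with values in $[0,1]$, equal to $1$ on $K$, and supported in a thin neighborhood of $K$ within $\{x_1>0\}$. Put $U_0=\varphi\,(V-x^\circ)$ and
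$$V^+(x)=x^\circ+U_0(x)-U_0(-x).$$
Then $V^+=V$ on $K$, and $V^+-x^\circ$ is odd.

The trajectory of $V^+$ from $0$ follows the segment towards $x^\circ$ until it is close to $x^\circ$. There both the constant field $x^\circ$ and $V$ point towards the interior of $K$, so the trajectory enters that interior. Let $K^+$ be a ball centered at $0$ whose interior contains $K$ and this trajectory.

Decrease $\eta$, if necessary, so that the following holds. Whenever $0<\varepsilon<\eta$ and
$$\|\varepsilon^{-1}(F-\mathrm{id})-V^+\|_{C^1(K^+)}<\eta,\tag{9}$$
the map $F$ sends $K$ into itself, and carries every point within $\eta$ of $0$ into $K$ without leaving $K^+$. This is possible because $V$ points strictly inward and Euler's method converges on finite time intervals.

Take $k\ge\max(3,2/\eta)$. By Lemma 3, choose (4) with $x^\circ+U$ within $\eta/3$ of $V^+$ in $C^1(K^+)$. Then fix $N$ so large that Lemmas 4 and 5 apply, the error in (5) is less than $\eta/3$, and the missing fractions are at most $2/k$.

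*The invariant manifold.* Let $\chi=(x,\bar B,D)$, with $D$ held constant by the iteration. Let $\mathcal X$ be the product of $K^+$ and a small closed ball about $(\bar B^*,D^*)$. For $\nu=0$ and $\sigma=0$, the map (2) does not change $\chi$. By the implicit function theorem, the fixed points of Lemma 4 extend smoothly to all $\chi$ near $\mathcal X$.

Let $y$ be the deviation of $(\xi,m,\tau,s,\gamma,\rho,\sigma)$ from this fixed point. Since $\sigma_j'=\lambda_j\sigma_j$ with $\lambda_j<1$, Lemmas 2 and 4 verify the hypotheses of Lemma 1. We obtain an attracting invariant graph contained in $\sigma=0$. On it $(\bar B,D)$ is constant, and $x$ evolves by a map $F$ that depends on $(\bar B,D,\nu)$.

To compute $F$, take the $b$-component of the equation $W\Delta=\sum E(we)$. In the leverage rows $Ee=0$, so
$$W_{bf}(m'-m)+W_{bb}(x'-x)/\nu=\nu\sum E(e)\tilde b .$$
On the graph $m$ is a $C^3$ function of $(\chi,\nu)$. Hence $m'-m=A(x'-x)$ for a $C^2$ matrix function $A(\chi,\nu)$, and
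$$F(x)-x=\nu^2(W_{bb}+\nu W_{bf}A)^{-1}\sum E(e)\tilde b .$$

At $(\bar B^*,D^*,0)$ we have $W_{bb}=2kI$. Put $\varepsilon=\nu^2/(2k)$. Then $\varepsilon^{-1}(F-\mathrm{id})$ extends to a $C^2$ function of $(\chi,\nu)$, which at $(\bar B^*,D^*,0)$ equals the left side of (5). After shrinking $\mathcal X$ in the directions $(\bar B,D)$, (9) therefore holds for all small $\nu>0$.

*The standard start.* By Lemma 1(ii), there is an open neighborhood of $(\mathcal P,D^*)$ with the following property for all small $\nu$. Every orbit entering it is tracked by an orbit on the graph that begins with $|x|<\eta$ and with $\chi$ interior to $\mathcal X$. By (9), the tracking orbit stays over $\mathcal X$, enters $K$, and remains there. So the tracking lasts forever.

By Lemma 5, there is a $D$ for which the orbit of the standard start enters this neighborhood at a finite time when $\nu=0$. By the continuity in Lemma 2, the same holds for every small $\nu>0$, all nearby $D$, and all nearby starting values. Fix such a $\nu$, and divide the columns $b$ by $\nu$. Then $x$ is the coefficient of $b$ in the regression of $u$ on $(a,c,b)$, and we have an open set of data on which the tracking statement in (ii) holds.

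Since $\sigma\to0$ and $\bar B$ converges, Lemma 2 shows that $W$ has a nonsingular limit. This completes (ii).

All the coordinates are bounded, and hence so is $\theta^{(t)}$. The M-step is unique because $(a,b)$ has a nonsingular sample covariance. Finally, the rank conditions in the proof of Lemma 2 show that the log-density of row $(j,i)$ is $-\log\sigma_j+O(1)$, and that the log-density of every other row is $O(1)$. So the log-likelihood tends to $+\infty$. ∎

**Proof of Corollary 1.** (i) Take $d=2$ and polar coordinates $(r,\varphi)$ about $(2,0)$. Let $K=\{1/2\le r\le3/2\}$, and let $V$ be given by $\dot r=1-r$, $\dot\varphi=1$. Since $V$ has no zero, $\liminf|x^{(t+1)}-x^{(t)}|>0$ for small $\eta$. The claim follows because $x$ is a Lipschitz function of $\theta$ on the closure of the sequence.

(ii) Use the same field with $\eta$ small. In the proof of Theorem 1, keep $D$ fixed and let $\nu$ range over a small interval $(0,\nu_0)$. The limit of $\bar B^{(t)}$ is a uniform limit of continuous functions of $\nu$. Hence $F$ depends continuously on $\nu$ in $C^1$.

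By (9), $F$ contracts radially by a factor $1-\varepsilon+O(\eta\varepsilon)$. Its angular derivative is $1+O(\eta\varepsilon)$, and its cross derivatives are $O(\eta\varepsilon)$. So it has a normally attracting invariant circle, which depends continuously on $\nu$ and attracts $K$ with asymptotic phase (Hirsch, Pugh and Shub (1977)).

The rotation number on this circle is positive and continuous in $\nu$, and tends to $0$ with $\nu$. It therefore takes the value $1/L$ for every large $L$. For such a $\nu$, every orbit on the circle approaches a periodic orbit of least period $L$. By the tracking, so does $\theta^{(t)}$.

(iii) Embed in $R^d$ a closed manifold $\mathcal N$ carrying an Anosov vector field $V_0$, for example the geodesic field of a closed hyperbolic surface. Let $K$ be a thin tube about $\mathcal N$, with nearest-point projection $\Pi$, and put $V(x)=V_0(\Pi x)-(x-\Pi x)$. This field has no zero, points into $K$, and has $\mathcal N$ as a hyperbolic attractor.

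If the tube is thin enough, then for some $T$ the time-$T$ map strictly preserves a continuous cone field on $K$ and expands its vectors by a factor greater than $2$. These properties are open in $C^1$. For small $\eta$, the map $F^{\lfloor T/\varepsilon\rfloor}$ is $C^1$-close to the time-$T$ map, and so has them too. Hence every orbit of $F$ has a positive Lyapunov exponent. If also $\eta<\min_K|V|$, then $F$ has no fixed point. ∎
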